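\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bT}{\bar{\mathcal{T}}}
\newcommand{\w}[1]{\mathbf{#1}}
\newcommand{\hy}{\hat{\mathbf{y}}}

\begin{document}
\title{A Short Proof of Achievable Rates for Discrete Memoryless Multicast Networks With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Wu's most general lower bound on the capacity of finite-alphabet discrete memoryless multicast networks (DM-MN) with rate-limited feedback to the transmitter. The relays decode random hashes of one long message, and all compression is done by rejection sampling. One union bound then gives every rate constraint in its final form. Rate splitting, backward decoding, the Markov lemma and Fourier--Motzkin elimination are not needed. The proof also covers networks on which the original rate-splitting scheme falls short of the stated bound.

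The same argument gives Wu's bound for DM-MN without feedback, with a misprint corrected and with the transmitter's decoding constraint imposed on every set of nodes, as in the original derivation.
\end{abstract}

\section{Introduction}

Cover and El Gamal \cite{CE} introduced decode-forward, compress-forward and their combination for the channel with one relay. Noisy network coding (NNC) \cite{NNC} carries compress-forward to arbitrary networks, and distributed decode-forward (DDF) \cite{DDF} does the same for partial decode-forward.

Feedback to the transmitter lets it correlate its input with that of a compressing relay. Gabbai and Bross \cite{GB} obtained such gains for one relay, and Wu \cite{Wu} extended them to multicast networks with rate-limited feedback. The main result of \cite{Wu} is its Theorem~3, which contains its other two feedback theorems. It is derived there by splitting each of many short messages into a common part, one part per relay and a remainder. The receivers decode all parts and all compression indices backward, and the auxiliary rates are then eliminated.

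In this paper we prove that theorem in full, using only the law of large numbers and two lemmas of a few lines each. The message is not split, and the relays decode independent hashes of it. A node's latest hashes and compression index form a \emph{label}, which selects its codebook for the next block. Under a wrong message, the nodes with wrong labels form a cut, and the block contributes to the error exponent the value of that cut in Wu's bound. All index rates are fixed in advance, so there is nothing to eliminate.

The ingredients are known. The superposition order and the use of feedback are Wu's. Message repetition, nonunique decoding of the indices and the blockwise sum over cuts come from Lim, Kim, El Gamal and Chung \cite{NNC}. Kramer and Hou \cite{KH} suggested hashing a long message so that relays can decode the hashes. Rejection sampling from a shared list is a standard tool of channel simulation, see \cite{HJMR}, and randomized compressors are used in place of the Markov lemma in \cite{SCP,LA}. Our contribution is to combine these into a direct proof, in which the decode-forward terms of the bound arise as hash collision probabilities.

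Sections \ref{sec:model} and \ref{sec:prev} give the model and discuss earlier proofs. The results are stated in Section \ref{sec:main}, and Section \ref{sec:ex} gives an example. The main theorem is proved in Section \ref{sec:fb}, and Section \ref{sec:nofb} treats networks without feedback.

Notation: All alphabets are finite, logarithms are binary, and $\emptyset$ also denotes a constant random variable. We write $X(\cT)=(X_k:k\in\cT)$, $X_j^k=X([j:k])$ and $\cT^c=[2:N]\setminus\cT$. Bold letters are words of length $n$, and $P^n$ is the memoryless extension of a pmf or conditional pmf $P$. Given $P$, a tuple of words is \emph{typical} if its empirical pmf $\pi$ satisfies $|\pi-P|\le n^{-1/3}P$ pointwise (cf.\ \cite{OR}). Subtuples of a typical tuple are typical, and by Chebyshev's inequality the typical set has $P^n$-probability $1-o(1)$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in the words involved.

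\section{System model}\label{sec:model}

\subsection{Discrete memoryless multicast networks}
The network is a memoryless channel $P_{Y_1^N|X_1^N}$. Node~1 is the transmitter, and $[2:N]$ is partitioned into the relays $\cR$ and a nonempty set $\cD$ of receivers. At time $i$, Node~1 sends a function of the uniform message and its past outputs. Every other node sends a function of its own past outputs. A rate is achievable if codes of that rate let all receivers recover the message with error probability tending to zero as the blocklength grows. The supremum of the achievable rates is $C_{\rm NoFb}$.

\subsection{Discrete memoryless multicast networks with feedback}
Here the transmitter's observation at time $i$ is $(F_{2,i},\ldots,F_{N,i})$, where Node $k$ computes $F_{k,i}\in\mathcal F_{k,i}$ from its past outputs. A code of total length $t$ must satisfy
\begin{equation}\label{eq:pipe}
\sum_{i=1}^t\log|\mathcal F_{k,i}|\le tR_{{\rm Fb},k},\qquad k\in[2:N].
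\end{equation}
The capacity is denoted by $C_{\rm Fb}$. As usual, achievability under non-strict rate inequalities is understood up to closure, that is, as a lower bound on capacity.

\section{Previous proofs and motivation}\label{sec:prev}

\subsection{Short-message and long-message proofs}
The only earlier derivation of the feedback bound known to us is Scheme~1C of \cite{Wu}. It invokes the covering, packing and Markov lemmas and an induction over backward decoding. It then eliminates $|\cR|+2$ message rates and $N-1$ compression rates. The error analysis and the elimination are not written out there.

The closest long-message result is due to Lee and Chung \cite{LC}, who combine NNC and DDF in networks without feedback. Their transmitter searches for covering indices jointly over all blocks. Their proof uses a multihop initialization phase, a general coding theorem for acyclic networks, and Fourier--Motzkin elimination.

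\subsection{Motivation}
When a message is split into independent parts, every receiver must recover every part. The parts must also have nonnegative rates, so elimination produces constraints that are absent from the theorem. Section \ref{sec:ex} shows that these constraints can be active.

Hashes avoid this. Their total rate may exceed the message rate, and a receiver need not recover any particular one. Each relay can therefore be given a hash of the largest rate it can decode, whatever the rest of the network looks like.

\section{Main Results}\label{sec:main}

\subsection{DM-MN with rate-limited feedback}

\begin{Theorem}[{Wu \cite[Theorem 3]{Wu}}]\label{th:fb}
Let $U_d=\emptyset$ for $d\in\cD$, and fix a pmf
\begin{align}\label{eq:pmf}
P={}&P_{V_0}P_{U_0|V_0}\Big[\prod_{r\in\cR}P_{X_r|V_0}P_{U_r|V_0U_0X_r}P_{\hat Y_r|V_0U_0U_rX_rY_r}\Big]\nonumber\\
&\times\Big[\prod_{d\in\cD}P_{X_d}P_{\hat Y_d|X_dY_d}\Big]P_{X_1|V_0U_0X_2^NU(\cR)}P_{Y_1^N|X_1^N}
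\end{align}
such that, for $r\in\cR$ and $d\in\cD$,
\begin{equation}\label{eq:fb}
R_{{\rm Fb},r}\ge I(\hat Y_r;Y_r|V_0,U_0,X_r,U_r),\qquad R_{{\rm Fb},d}\ge I(\hat Y_d;Y_d|X_d).
\end{equation}
Suppose that $R>0$ satisfies, for all $d\in\cD$ and $\cT\subseteq[2:N]\setminus\{d\}$,
\begin{subequations}\label{eq:rate}
\begin{align}
R\le{}&I\big(X_1,X(\cT),U(\cT);\hat Y(\cT^c),Y_d\,\big|\,V_0,U_0,X(\cT^c),U(\cT^c)\big)\nonumber\\
&+\sum_{r\in\cT^c\cap\cR}I(U_r;Y_r|V_0,U_0,X_r)+\min_{r\in\cR}I(U_0;Y_r|V_0,X_r)\nonumber\\
&-I\big(\hat Y(\cT);Y(\cT)\,\big|\,V_0,U_0,U_2^N,X_1^N,\hat Y(\cT^c),Y_d\big),\label{eq:ratea}
\end{align}
and, whenever in addition $\cR\subseteq\cT$,
\begin{align}
R\le{}&I\big(V_0,U_0,X_1,X(\cT),U(\cR);\hat Y(\cT^c),Y_d\,\big|\,X(\cT^c)\big)\nonumber\\
&-I\big(\hat Y(\cT);Y(\cT)\,\big|\,V_0,U_0,U_2^N,X_1^N,\hat Y(\cT^c),Y_d\big).\label{eq:rateb}
\end{align}
\end{subequations}
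Then $C_{\rm Fb}\ge R$.\footnote{If $\cR$ is empty, only \eqref{eq:rateb} is imposed. Its value is then unchanged when $(V_0,U_0)$ is marginalized out. In the proof we take these variables constant and the empty minimum equal to $0$, which makes \eqref{eq:ratea} and \eqref{eq:rateb} identical.}
\end{Theorem}
\begin{IEEEproof}
See Section \ref{sec:fb}.
\end{IEEEproof}

\begin{Remark}
In \cite{Wu} the set in \eqref{eq:rateb} is written as $\cT\cup\cR$, and the inequalities are required for all $d\in\cD$ and all $\cT$ whose complement meets $\cD$. We need only those with $d\notin\cT$.
\end{Remark}

\begin{Remark}\label{rem:special}
Taking $V_0$, $U_0$ and all $U_r$ constant gives \cite[Theorem 1]{Wu}. Taking only $V_0$ and $U_0$ constant gives \cite[Theorem 2]{Wu}, which has $\min_{r\in\cR}I(U_r;Y_r|X_r)$ in place of the sum in \eqref{eq:ratea}. Indeed, a nonempty sum is at least this minimum, and when the sum is empty \eqref{eq:ratea} coincides with \eqref{eq:rateb}.
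\end{Remark}

\subsection{DM-MN without feedback}

\begin{Theorem}[{cf.\ \cite[Theorem 4]{Wu}}]\label{th:nofb}
Let $U_d=\emptyset$ for $d\in\cD$, write $Z_k=(V_k,U_k,X_k)$, and fix a pmf
\begin{equation}\label{eq:pmf2}
\Big[\prod_{k=2}^NP_{V_k}P_{X_k|V_k}P_{U_k|V_k}P_{\hat Y_k|Z_kY_k}\Big]P_{X_1|V_2^NU(\cR)}P_{Y_1^N|X_1^N}
\end{equation}
such that, for every $\cJ\subseteq[2:N]$,
\begin{equation}\label{eq:mac}
\sum_{k\in\cJ}I(\hat Y_k;Y_k|Z_k)\le I\big(X(\cJ);Y_1\,\big|\,V_2^N,U_2^N,X(\cJ^c),X_1\big).
\end{equation}
Then $C_{\rm NoFb}\ge R$ if, for all $d\in\cD$ and $\cT\subseteq[2:N]\setminus\{d\}$,
\begin{align}\label{eq:rate2}
R\le{}&I\big(X_1,Z(\cT);\hat Y(\cT^c),Y_d\,\big|\,Z(\cT^c)\big)+\sum_{r\in\cT^c\cap\cR}I(U_r;Y_r|V_r,X_r)\nonumber\\
&-I\big(\hat Y(\cT);Y(\cT)\,\big|\,X_1,Z_2^N,\hat Y(\cT^c),Y_d\big).
\end{align}
\end{Theorem}
\begin{IEEEproof}
See Section \ref{sec:nofb}.
\end{IEEEproof}

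\begin{Remark}
By the comparison of sum and minimum in Remark \ref{rem:special}, this contains \cite[Theorem 4]{Wu}, provided that two points of that statement are read as in its derivation. First, \eqref{eq:mac} is imposed on all subsets of $[2:N]$. Second, the printed term $I(U_r;\hat Y_r|X_r,V_r)$ is replaced by $I(U_r;Y_r|X_r,V_r)$. The printed term is a misprint: with $\hat Y_r=U_r$ it would give a positive rate to a transmitter that no node can hear.
\end{Remark}

\section{Example}\label{sec:ex}

Consider a noiseless network of the kind studied in network coding \cite{ACLY}, with three relays, three receivers and zero feedback rates. The input $X_1$ consists of three bits, and each relay observes a different one. Each relay sends one bit. Receiver $d$ sends nothing and observes the inputs of a pair $\mathcal N_d$ of relays, with a different pair for each receiver.

Let $U_r$ be the bit of $X_1$ seen by Relay $r$, let the six bits $U_r,X_r$ be independent and uniform, and take the other auxiliaries constant. The right side of \eqref{eq:ratea} is $|\cT\cap\mathcal N_d|+|\cT^c\cap\cR|\ge2$, and that of \eqref{eq:rateb} is $2$. So Theorem \ref{th:fb} gives rate $2$, which is the capacity.

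Scheme 1C of \cite{Wu} cannot exceed rate $1$ here, for any pmf. Without feedback it has no compression indices, so Relay $r$ forwards only the common part and its own part. The remainder reaches no receiver, and the part of Relay $r$ does not reach the receiver with $r\notin\mathcal N_d$. These parts must have rate zero. The common part is decoded by every relay, so its rate is at most $1$. Thus the full statement of Theorem \ref{th:fb} does not follow from that scheme.

\section{Achievable rates for DM-MN with feedback}\label{sec:fb}

\subsection{Two lemmas}
The first lemma is the usual change-of-measure bound.

\begin{Lemma}\label{lem:pack}
Let $(F,G)\sim P$, let $Q(f|g)$ be a conditional pmf that is positive on the support of $P$, and put $\Delta=\mathbb E\log\frac{P(F|G)}{Q(F|G)}$. For any $\w g$, a word drawn from $Q^n(\cdot|\w g)$ is typical together with $\w g$ with probability at most $2^{-n\Delta+o(n)}$.
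\end{Lemma}
\begin{IEEEproof}
For typical $(\w f,\w g)$ we have $Q^n(\w f|\w g)=2^{-n\Delta+o(n)}P^n(\w f|\w g)$. Sum over $\w f$.
\end{IEEEproof}

For the second lemma, let $(S,Y,\hat Y)\sim P$, $c=I(\hat Y;Y|S)$ and $\eta>0$. Put $\gamma=2^{n(1+\eta)c}$ and $L=\lceil2^{n(1+2\eta)c}\rceil$. Given $(\w s,\w y)$, \emph{rejection sampling} scans a list of $L$ independent words drawn from $P^n_{\hat Y|S}(\cdot|\w s)$. It stops at an entry $\hy$, and selects it, with probability
\[
\min\Big\{1,\ \frac{P^n(\hy|\w s,\w y)}{\gamma P^n(\hy|\w s)}\Big\}.
\]
If it never stops, it selects the first entry.

\begin{Lemma}\label{lem:rej}
If $(\w s,\w y,\hy)$ is typical, the selected word equals $\hy$ with probability at least $(1-o(1))P^n(\hy|\w s,\w y)$.
\end{Lemma}
\begin{IEEEproof}
If $c=0$, the only entry already has law $P^n(\cdot|\w s,\w y)$. Let $c>0$. For large $n$, typicality gives $P^n(\hy|\w s,\w y)/P^n(\hy|\w s)=2^{nc+o(n)}\le\gamma$. Each step therefore stops at $\hy$ with probability $P^n(\hy|\w s,\w y)/\gamma$, while its total stopping probability is at most $1/\gamma$. So $\hy$ is selected with probability at least
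\[
\sum_{j=0}^{L-1}\Big(1-\frac1\gamma\Big)^j\frac{P^n(\hy|\w s,\w y)}{\gamma}\ge\big(1-e^{-L/\gamma}\big)P^n(\hy|\w s,\w y),
\]
and $L/\gamma\to\infty$.
\end{IEEEproof}

\subsection{Coding scheme}
Treat the common layer as a virtual Node $0$ with $Y_0=\hat Y_0=\emptyset$, and let $\cK=\{0\}\cup[2:N]$. For $r\in\cR$ and $d\in\cD$ define
\begin{align*}
Z_0&=(V_0,U_0), & S_0&=Z_0, & a_0&=\min_{r\in\cR}I(U_0;Y_r|V_0,X_r),\\
Z_r&=(X_r,U_r), & S_r&=(Z_0,Z_r), & a_r&=I(U_r;Y_r|Z_0,X_r),\\
Z_d&=X_d, & S_d&=Z_d, & a_d&=0.
\end{align*}
Put $Z=Z(\cK)$ and $c_k=I(\hat Y_k;Y_k|S_k)$. A \emph{cut} for Receiver $d$ is a set $\cT\subseteq\cK\setminus\{d\}$ that contains $\cR$ if it contains $0$. With $\bT=\cK\setminus\cT$, the hypothesis \eqref{eq:rate} says that every cut satisfies
\begin{equation}\label{eq:cut}
R\le\sum_{k\in\bT}a_k+I\big(X_1,Z(\cT);\hat Y(\bT),Y_d\big|Z(\bT)\big)-I\big(\hat Y(\cT);Y(\cT)\big|X_1,Z,\hat Y(\bT),Y_d\big).
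\end{equation}
This is \eqref{eq:ratea} when $0\notin\cT$ and \eqref{eq:rateb} when $0\in\cT$.

Fix $R'\in(0,R)$ and $\eta\in(0,1)$. One message $m\in[1:\lceil2^{nBR'}\rceil]$ is sent over $B$ blocks of length $n$. Each block is followed by $\lceil3\eta n\rceil$ idle channel uses, whose outputs are ignored. Let
\[
A_k=\lceil2^{n(1-\eta)a_k}\rceil,\qquad L_k=\lceil2^{n(1+2\eta)c_k}\rceil,\qquad k\in\cK.
\]

\subsubsection{Codebook}
For every message $m$, node $k\in\cK$ and block $b\in[1:B]$, draw an independent uniform hash $h_{k,b}=h_{k,b}(m)\in[1:A_k]$. Compression indices are denoted by $l_{k,b}\in[1:L_k]$. Set $h_{k,0}=l_{k,0}=1$, and write $h_b$ and $l_b$ for the tuples over $k$.

\begin{table}[ht]
\centering
\caption{Labels and words in block $b$}\label{tab}
\begin{tabular}{lll}
\toprule
Node & Label & Words read from the book with that label\\
\midrule
$0$ & $h_{0,b-1}$ & $\w v_0$,\quad $\w u_0(h_{0,b}|\w v_0)$\\
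$r\in\cR$ & $(h_{0,b-1},h_{r,b-1},l_{r,b-1})$ & $\w x_r(\w v_0)$,\quad $\w u_r(h_{r,b}|\w z_0,\w x_r)$,\quad $\hy_r(l_{r,b}|\w s_r)$\\
$d\in\cD$ & $l_{d,b-1}$ & $\w x_d$,\quad $\hy_d(l_{d,b}|\w s_d)$\\
$1$ & $m$ & $\w x_1(\w z)$\\
\bottomrule
\end{tabular}
\end{table}

For every block, every node in Table \ref{tab} and every value of its label, generate an independent \emph{book}. The book holds one word for each expression in the node's row and each possible value of the arguments. These words are drawn independently, each from the conditional law $P^n$ given its bold arguments. For example, $\w u_0(h|\w v_0)\sim P^n_{U_0|V_0}(\cdot|\w v_0)$ for every $h\in[1:A_0]$ and every sequence $\w v_0$.

A message $m$ and indices $l=(l_1,\ldots,l_B)$ determine a tuple
\[
\w w_b(m,l)=(\w x_1,\w z,\hy_2,\ldots,\hy_N)
\]
in each block. To obtain it, open the books with the labels in Table \ref{tab} and read the words in the order listed, using earlier words as arguments of later ones.

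\subsubsection{Source encoding}
The transmitter knows $m$, hence all its hashes, and it has received $l_{b-1}$ by feedback. It computes $\w z$ and sends $\w x_1(\w z)$.

\subsubsection{Relay and receiver encoding}
Node $k\in[2:N]$ knows its label from the previous block, and a relay also knows the label of Node $0$. Node $k$ sends $\w x_k$ and observes $\w y_{k,b}$.

Relay $r$ then decodes $h_{0,b}$ as the unique index whose word $\w u_0$ is typical with $(\w v_0,\w x_r,\w y_{r,b})$. Next it decodes $h_{r,b}$ as the unique index whose word $\w u_r$ is typical with $(\w z_0,\w x_r,\w y_{r,b})$. If there is no unique index, it uses index $1$.

Every Node $k\in[2:N]$ now has $\w s_k$. It selects $l_{k,b}$ by rejection sampling from the list $\hy_k(\cdot|\w s_k)$ and feeds it back in the first idle slot. For large $n$ we have $\log L_k\le(1+3\eta)nc_k$, also when $c_k=0$. Since $c_k\le R_{{\rm Fb},k}$ by \eqref{eq:fb}, the constraint \eqref{eq:pipe} holds.

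\subsubsection{Decoding}
Receiver $d$ \emph{accepts} $m'$ if there is an $l'$, agreeing with its own indices $l_{d,1},\ldots,l_{d,B}$, such that $(\w w_b(m',l'),\w y_{d,b})$ is typical for every $b$. It outputs the accepted message if there is exactly one.

\subsection{Error analysis}\label{sec:err}
Fix the message $m$ that is sent. We analyze the run in which the relays always continue with the true hashes, and count any wrong relay decision as an error. This suffices, because the real run agrees with it until the first such decision.

\subsubsection{The true message is accepted}
Condition on the hashes of $m$ and on the blocks before $b$. This fixes the labels in block $b$ and is independent of that block's books. Hence $\w x_1$, $\w z$ and the channel outputs have joint law $P^n$. Given these words, the nodes run rejection sampling independently, on independent lists. By Lemma \ref{lem:rej} and \eqref{eq:pmf}, each typical value of the whole tuple, including the selected words $\hy_k$, has at least $1-o(1)$ times its $P^n$-probability. So the tuple is typical with probability $1-o(1)$.

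\subsubsection{The relays decode correctly}
The true hashes pass the relays' tests by the previous step. Given $(\w v_0,\w x_r,\w y_{r,b})$, a word $\w u_0$ with a wrong index has law $P^n_{U_0|V_0}(\cdot|\w v_0)$. Lemma \ref{lem:pack} applies to it with $\Delta=I(U_0;X_r,Y_r|V_0)\ge a_0$. In the same way it applies to a word $\w u_r$ with a wrong index, with $\Delta=a_r$. For $k\in\{0,r\}$, some wrong index therefore passes with probability at most $(A_k-1)2^{-na_k+o(n)}$. This is zero if $a_k=0$ and tends to zero otherwise.

\subsubsection{No other message is accepted}
Fix $d\in\cD$ and $m'\ne m$. Condition on the \emph{record} of the run: the hashes of $m$, the channel outputs, the indices $l$, and the entire contents of the books that were opened. Each of these books was chosen by the hashes of $m$ and by earlier blocks, and no other book influenced the run. The unopened books and the hashes of $m'$ are thus still independent, with their original laws.

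For the moment fix also $l'$ and the hashes of $m'$. Let $\cT_b$ be the set of nodes in $\cK$ whose label in block $b$ under $(m',l')$ differs from the true one. It is a cut, since $d$ uses its own indices and every relay label contains the label of Node $0$. For $\cT=\cT_b$, divide the variables tested in block $b$ into
\[
F=\big(X_1,Z(\cT),\hat Y(\cT)\big),\qquad G=\big(Z(\bT),\hat Y(\bT),Y_d\big).
\]
The words $\w g$ are fixed by our conditioning. Indeed, the nodes in $\bT$ read opened books, and if $\bT$ contains a relay then it contains Node $0$. The words $\w f$ are read from unopened books. By \eqref{eq:pmf} they have law $Q^n(\cdot|\w g)$, independently from block to block, where
\[
Q=P_{X_1Z(\cT)|Z(\bT)}\prod_{k\in\cT}P_{\hat Y_k|S_k}.
\]
The exponent in Lemma \ref{lem:pack} is
\begin{align}
\Delta(\cT)&=I\big(X_1,Z(\cT);\hat Y(\bT),Y_d\big|Z(\bT)\big)+\sum_{k\in\cT}H(\hat Y_k|S_k)-H\big(\hat Y(\cT)\big|X_1,Z,\hat Y(\bT),Y_d\big)\nonumber\\
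&\ge R+\sum_{k\in\cT}c_k-\sum_{k\in\bT}a_k.\label{eq:exp}
\end{align}
The inequality is exactly \eqref{eq:cut}, because $H(\hat Y_k|S_k)=c_k+H(\hat Y_k|S_k,Y_k)$ and, by \eqref{eq:pmf},
\[
\sum_{k\in\cT}H(\hat Y_k|S_k,Y_k)=H\big(\hat Y(\cT)\big|Y(\cT),X_1,Z,\hat Y(\bT),Y_d\big).
\]

Now sum over $l'$ and average over the hashes of $m'$. The cut $\cT_b$ depends only on $(h_{b-1}(m'),l'_{b-1})$, so both operations factor over the blocks. For $\cT_b$ to equal $\cT$, every node in $\bT$ must have the true hash and the true index in block $b-1$. The hashes agree with probability $\prod_{k\in\bT}A_k^{-1}$, and at most $\prod_{k\in\cT}L_k$ choices of $l'_{b-1}$ remain. Ignoring the test in block $1$, we get
\begin{align}
\Pr\{d\text{ accepts }m'\mid\text{record}\}
&\le\mathbb E\sum_{l'}\prod_{b=2}^B2^{-n\Delta(\cT_b)+o(n)}\nonumber\\
&\le\Big(\prod_{k\in\cK}L_k\Big)\Bigg(\sum_{\text{cuts }\cT}\frac{\prod_{k\in\cT}L_k}{\prod_{k\in\bT}A_k}\,2^{-n\Delta(\cT)+o(n)}\Bigg)^{B-1},\label{eq:union}
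\end{align}
where the first factor counts the choices of $l'_B$.

Put $\kappa=\sum_k(a_k+3c_k)$. The first factor is at most $2^{n\kappa+o(n)}$, and by \eqref{eq:exp} each term of the sum over cuts is at most $2^{-n(R-\eta\kappa)+o(n)}$. Hence some receiver accepts some wrong message with probability at most
\[
2^{n[BR'+\kappa-(B-1)(R-\eta\kappa)]+o(n)}.
\]
This tends to zero if $\eta\kappa<R-R'$ and $B$ is a large enough constant.

The error probability, averaged over the message, thus tends to zero. Some fixed choice of the hashes, books and sampling randomness does at least as well, and gives a deterministic code. Its rate tends to $R'/(1+3\eta)$, and other blocklengths are reached by adding a bounded number of idle slots. Letting $\eta\to0$ and then $R'\to R$ proves Theorem \ref{th:fb}.\hfill$\blacksquare$

\section{Achievable rates for DM-MN without feedback}\label{sec:nofb}

As in \cite{Wu}, the transmitter now decodes the compression indices from $Y_1$, and so learns them one block later. There is no Node $0$ and there are no idle slots. Take $\cK=[2:N]$, $S_k=Z_k=(V_k,U_k,X_k)$, $a_k=I(U_k;Y_k|V_k,X_k)$ and $c_k=I(\hat Y_k;Y_k|Z_k)$. Then \eqref{eq:rate2} is \eqref{eq:cut}.

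Let $I_\cJ$ be the right side of \eqref{eq:mac}. Erasing each $\hat Y_k$ independently with probability $\theta$ multiplies $c_k$ by $1-\theta$, leaves $I_\cJ$ unchanged, and changes \eqref{eq:rate2} continuously in $\theta$. We may therefore assume that $\sum_{k\in\cJ}c_k\le(1-\theta)I_\cJ$ for some $\theta>0$ and all $\cJ$. Take $\eta$ so small that $(1+2\eta)(1-\theta)<1$, and define $A_k$, $L_k$ and the hashes as before.

\textit{1) Codebook:} In block $b$, Node $k\in[2:N]$ has label $(h_{k,b-1},l_{k,b-2})$, where $l_{k,-1}=1$. Its book supplies
\[
\w v_k,\qquad\w x_k(l_{k,b-1}|\w v_k),\qquad\w u_k(h_{k,b}|\w v_k),\qquad\hy_k(l_{k,b}|\w z_k).
\]
The transmitter has label $m$, and its book supplies $\w x_1(\w v_2^N,\w u(\cR))$.

\textit{2) Source encoding:} To send $\w x_1$ in block $b$, the transmitter needs only $m$ and $l_{b-2}$. After block $b\ge2$ it decodes $l_{b-1}$ as the unique tuple that makes $(\w x_1,\w z,\w y_{1,b})$ typical. As with the relays, we analyze the run in which it continues with the true indices.

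The true tuple passes by the first step of Section \ref{sec:err}. Consider a tuple that is wrong exactly on a nonempty set $\cJ$. Lemma \ref{lem:pack} applies with $Q=\prod_{k\in\cJ}P_{X_k|V_k}$, and $\Delta=I_\cJ$ by \eqref{eq:pmf2}. The number of such tuples is
\[
\prod_{k\in\cJ}(L_k-1)\le2^{n(1+2\eta)(1-\theta)I_\cJ},
\]
and it is zero if $I_\cJ=0$. So the transmitter errs with probability $o(1)$.

\textit{3) Relay and receiver encoding:} Node $k$ sends $\w x_k$. Relay $r$ decodes $h_{r,b}$ by testing $\w u_r$ against $(\w v_r,\w x_r,\w y_{r,b})$. This succeeds as before, with $\Delta=I(U_r;X_r,Y_r|V_r)\ge a_r$. Each Node $k$ then selects $l_{k,b}$ by rejection sampling.

\textit{4) Decoding:} The receivers use the same rule, and accept the true message for the same reason. Under a wrong message, the transmitter and the nodes with wrong labels again read unopened books, while the other nodes read opened ones. Hence \eqref{eq:exp} is unchanged. The cut $\cT_b$ now depends only on $(h_{b-1}(m'),l'_{b-2})$. Using blocks $3,\ldots,B$, we obtain \eqref{eq:union} with the first factor squared and with $B-2$ in place of $B-1$. A wrong message is accepted with probability at most
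\[
2^{n[BR'+2\kappa-(B-2)(R-\eta\kappa)]+o(n)},
\]
which tends to zero for any $R'\in(0,R)$, small $\eta$ and large $B$. Fixing the randomness as before proves Theorem \ref{th:nofb}.\hfill$\blacksquare$

\section{Conclusion}
Wu's feedback bound follows from the single estimate \eqref{eq:union}. In each block, a wrong message gains a choice of compression indices at the nodes on the transmitter's side of a cut, and needs a hash collision at the nodes on the receiver's side. Feedback is used only to tell the transmitter which books the other nodes have opened.

\end{document}
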